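\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Mt}{\widetilde{M}_{\rm s}}

\numberwithin{equation}{section}

\begin{document}

\title[The price of sparse prolongation]{The price of sparse prolongation in two-level methods for symmetric M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a given smoother, an optimal prolongation with $k$ columns consists of $k$ eigenvectors and is dense in general. We determine how much of the optimal convergence gap (one minus the convergence factor) can be guaranteed when only $p\leq k$ nonzeros per row are allowed. The system matrix is any symmetric positive definite M-matrix, and the smoother is a pointwise one, such as Gauss--Seidel, acting on all or some of the unknowns. For each fixed $\delta>0$, we prove that a prolongation with at most $(1+\delta)k$ columns and $p$ nonzeros per row retains a fraction of order $\log(2p)/\log(2k)$ of the optimal gap. In the worst case this order cannot be improved, even with $k^{2}$ columns, arbitrary real weights, and $p$ nonzeros per row only on average. Thus, $k^{\varepsilon}$ nonzeros per row always give the optimal gap up to a constant factor, whereas $k^{o(1)}$ nonzeros do not.
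\end{abstract}

\maketitle

\section{Introduction}

A multilevel method reduces the error by smoothing and passes what remains to a coarser level through a prolongation matrix. This matrix has to meet two competing requirements. Its range must approximate the error left by the smoother, and it must be sparse, so that the transfers and the coarse-level matrix are affordable. This paper is concerned with the trade-off between these requirements.

Consider the linear system $A\mathbf{u}=\mathbf{f}$, where $A\in\R^{n\times n}$ is symmetric positive definite (SPD). Let $S\in\R^{n\times n_{\rm s}}$ and $P\in\R^{n\times n_{\rm c}}$ ($n_{\rm c}<n$) have full column rank. Put $A_{\rm s}:=S^{T}AS$, and let $M_{\rm s}$ be such that $M_{\rm s}+M_{\rm s}^{T}-A_{\rm s}$ is positive definite. The symmetric two-level method with smoothing on the range of $S$ and Galerkin correction on the range of $P$ has the error propagation matrix
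\[
E_{\rm TL}=\big(I-SM_{\rm s}^{-T}S^{T}A\big)\big(I-P(P^{T}AP)^{-1}P^{T}A\big)\big(I-SM_{\rm s}^{-1}S^{T}A\big).
\]
We call $1-\|E_{\rm TL}\|_{A}$ the \textit{convergence gap}. Define
\[
\Mt:=M_{\rm s}^{T}\big(M_{\rm s}+M_{\rm s}^{T}-A_{\rm s}\big)^{-1}M_{\rm s},
\]
and let $\mu_{1}\leq\cdots\leq\mu_{n}$ be the eigenvalues of $S\Mt^{-1}S^{T}A$. As an application of a convergence identity, X.~Xu~\cite{Xu} proved that the largest gap attainable with $k$ coarse unknowns is $\mu_{k+1}$, and that it is attained when the columns of $P$ are the first $k$ eigenvectors. The case $S=I$ goes back to~\cite{XZ,BCKFH}; see also~\cite{FVZ}.

This optimum takes no account of sparsity. Sparse approximations to it were computed in~\cite{BCKFH}, and the difficulty of obtaining them is discussed in~\cite{BMSS}. The usual guarantees for sparse prolongations are stated in terms of local quantities, such as the quality of aggregates~\cite{NN,FHHX} or the eigenvalues of local problems~\cite{Chartier,KSA}. For a general matrix, they do not compare the gap with $\mu_{k+1}$ at a comparable coarse dimension. The closest published comparisons that we know come from spectral graph theory. Kwok et al.~\cite[Lemma~3.1]{KLLOT} approximate a function on a graph by a step function with $O(k)$ values, with squared error bounded by a multiple of its energy divided by the $k$th eigenvalue. Their steps depend on the function, whereas one coarse space has to serve all functions. The higher-order Cheeger inequalities~\cite{LOT} provide fixed sets, but involve the square root of the eigenvalue.

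We treat all SPD M-matrices, with smoothers that are spectrally equivalent to a diagonal one. For $1\leq p\leq k$ and fixed $\delta>0$, the results are as follows.
\begin{itemize}
\item There is a prolongation of the classical coarse/fine form, with at most $(1+\delta)k$ columns and at most $p$ nonzeros in each row, whose gap is at least
\[
c\,\frac{\log(2p)}{\log(2k)}\,\mu_{k+1}.
\]
The constant $c>0$ depends only on $\delta$ and on the equivalence constant of the smoother (Theorem~\ref{thm:upper}).
\item There are sparse M-matrices for which no prolongation with at most $k^{2}$ columns and $pn$ nonzeros does better, apart from the constant (Theorem~\ref{thm:lower}). Neither locality nor good conditioning of the prolongation is assumed.
\end{itemize}
The main point is the dependence on $p$. With $p=\lceil k^{\varepsilon}\rceil$, the optimal gap is attained up to a factor $O(1/\varepsilon)$, whatever the size, graph, coefficients and condition number of $A$. With $p$ polylogarithmic in $k$, the worst case improves on $p=1$ only by a factor $O(\log\log k)$.

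The construction rests on a sampling theorem for the first $k$ eigenvectors. Using the positivity of the heat semigroup, we find low-pass operators of rank at most $k$ whose entrywise absolute values have controlled norm. They allow smooth vectors to be reconstructed from slightly more than $k$ of their entries, with weights whose absolute values are controlled. Such weights can then be sparsified.

Section~\ref{sec:pre} collects the assumptions and two selection lemmas. Section~\ref{sec:main} contains the main results, their proofs, and a discussion of their scope. Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}
\item[--] $X\preceq X'$ (resp., $X\prec X'$) means that $X'-X$ is positive semidefinite (resp., positive definite).
\item[--] $\lambda_{i}(\cdot)$ is the $i$th smallest eigenvalue, and $\log$ is the natural logarithm.
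\item[--] $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set.
\item[--] $\|\cdot\|_{2}$ and $\|\cdot\|_{F}$ are the spectral and Frobenius norms. For an SPD matrix $B$, $\|\cdot\|_{B}$ is the vector or operator norm induced by $B$.
\item[--] $\abs(X)$ is the matrix of absolute values of the entries of $X$.
\end{itemize}

\subsection{The convergence gap}

Our assumptions are the following.
\begin{itemize}
\item[(A1)] $A$ is an SPD M-matrix, that is, $A$ is SPD and $a_{xy}\leq 0$ for $x\neq y$.
\item[(A2)] The columns of $S$ are distinct columns of $I_{n}$, and $D_{\rm s}\preceq\Mt\preceq\varkappa D_{\rm s}$ for some positive diagonal matrix $D_{\rm s}$ and some $\varkappa\geq 1$.
\end{itemize}

\begin{remark}
If $M_{\rm s}\succeq A_{\rm s}$ is diagonal, then $\frac12M_{\rm s}\preceq\Mt\preceq M_{\rm s}$, so one can take $\varkappa=2$. For Gauss--Seidel, one can take $\varkappa=16$ under (A1). Indeed, after scaling $A_{\rm s}$ to unit diagonal, $\Mt=M_{\rm s}^{T}M_{\rm s}$, $M_{\rm s}+M_{\rm s}^{T}\succeq I$, and $M_{\rm s}=I-N$ with $N$ nonnegative and $\|N\|_{2}\leq\|N+N^{T}\|_{2}<1$. Hence $\frac14I\preceq\Mt\preceq4I$. The case $S\neq I$ includes the F-relaxation of reduction-based methods~\cite{MMM}.
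\end{remark}

We use the following variational form of the identity in~\cite{Xu}.

\begin{lemma}\label{lem:gap}
It holds that
\begin{equation}\label{gap}
1-\|E_{\rm TL}\|_{A}=\min_{w\neq0,\ P^{T}w=0}\frac{w^{T}S\Mt^{-1}S^{T}w}{w^{T}A^{-1}w}.
\end{equation}
\end{lemma}

\begin{proof}
The middle factor of $E_{\rm TL}$ is the $A$-orthogonal projector onto the null space of $P^{T}A$, and the outer factors are $A$-adjoint to each other. Hence $\|E_{\rm TL}\|_{A}$ is the maximum of
\[
\big\|\big(I-SM_{\rm s}^{-T}S^{T}A\big)v\big\|_{A}^{2}=1-v^{T}AS\Mt^{-1}S^{T}Av
\]
over all $v$ with $P^{T}Av=0$ and $\|v\|_{A}=1$. Put $w=Av$.
\end{proof}

In particular, a positive gap implies $\rank(S\ \,P)=n$. For a positive diagonal matrix $D$, the weak approximation constant of $P$ is
\begin{equation}\label{KD}
K_{D}(P):=\max_{v\neq0}\min_{v_{\rm c}}\frac{\|v-Pv_{\rm c}\|_{D}^{2}}{\|v\|_{A}^{2}}
=\max_{w\neq0,\ P^{T}w=0}\frac{w^{T}A^{-1}w}{w^{T}D^{-1}w}.
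\end{equation}
The two expressions agree because $\min_{v_{\rm c}}\|v-Pv_{\rm c}\|_{D}$ is the maximum of $w^{T}v$ subject to $P^{T}w=0$ and $w^{T}D^{-1}w=1$. We call $P$ \textit{classical} if, after a permutation of its rows, it has the form $\binom{W_{\rm fc}}{I_{n_{\rm c}}}$.

\subsection{Two selection lemmas}

The first lemma will select the coarse points. It is a variant of the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, and combines known extensions of that method to two families~\cite{BDM}, to summands of higher rank~\cite{CHS}, and to stable rank~\cite{CNW}.

We quote the lower barrier step from~\cite[Lemma~3.4 and the proof of Lemma~3.5]{BSS}. Suppose that $\sum_{y}v_{y}v_{y}^{T}=I_{k}$, $X\succ lI$, and $\tr(X-lI)^{-1}\leq\epsilon<1$. Then there are real numbers $L_{y}$ with $\sum_{y}L_{y}\geq1-\epsilon$ such that, whenever $L_{y}>0$, the matrix $X'=X+L_{y}^{-1}v_{y}v_{y}^{T}$ satisfies
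\begin{equation}\label{lowerbarrier}
X'\succ(l+1)I\quad\text{and}\quad\tr\big(X'-(l+1)I\big)^{-1}\leq\epsilon.
\end{equation}

\begin{lemma}\label{lem:select}
Let $0<\delta\leq1$. Let $v_{1},\ldots,v_{n}\in\R^{k}$ satisfy $\sum_{y}v_{y}v_{y}^{T}=I_{k}$. Let $B_{1},\ldots,B_{n}\succeq0$ be matrices of any common order whose sum $B$ satisfies $B\preceq I$ and $0<\tr B\leq5k$. Then there are weights $\sigma_{y}\geq0$, at most $(1+\delta/2)k$ of which are nonzero, such that
\[
\sum_{y}\sigma_{y}v_{y}v_{y}^{T}\succeq\frac{\delta^{2}}{360}I_{k}\quad\text{and}\quad\sum_{y}\sigma_{y}B_{y}\preceq I.
\]
\end{lemma}

\begin{proof}
Put $N=\lfloor(1+\delta/2)k\rfloor$, $\epsilon=(1+\delta/4)^{-1}$, and $h=10/\delta$. Write $X=\sum\sigma_{y}v_{y}v_{y}^{T}$ and $H=\sum\sigma_{y}B_{y}$. We start with $\sigma=0$, $l=-k/\epsilon$, and $b=5kh$, and maintain
\[
X\succ lI,\quad\tr(X-lI)^{-1}\leq\epsilon,\quad H\prec bI,\quad\tr\big(B(bI-H)^{-1}\big)\leq1/h.
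\]
Each step increases one weight, and increases $l$ by $1$ and $b$ by $h$.

To find a step, let $R=((b+h)I-H)^{-1}$ and
\[
\Delta=\tr\big(B(bI-H)^{-1}\big)-\tr(BR)\geq h\tr(BR^{2})>0.
\]
Define $U_{y}=\tr(BRB_{y}R)/\Delta+\tr(RB_{y})\geq0$. Since $B\preceq I$,
\[
\sum_{y}U_{y}\leq\frac2h=\frac{\delta}{5}\leq1-\epsilon\leq\sum_{y}L_{y}.
\]
Thus some $y$ has $L_{y}>0$ and $L_{y}\geq U_{y}$. Increase $\sigma_{y}$ by $\tau=1/L_{y}$. The conditions on $X$ persist by~\eqref{lowerbarrier}. If $B_{y}\neq0$, the first term of $U_{y}$ is positive, so in all cases $\tau\tr(RB_{y})<1$. It follows that $H+\tau B_{y}\prec(b+h)I$ and
\[
\big((b+h)I-H-\tau B_{y}\big)^{-1}\preceq R+\frac{\tau RB_{y}R}{1-\tau\tr(RB_{y})}.
\]
As $\tau U_{y}\leq1$, the trace of $B$ times the last fraction is at most $\Delta$. Hence the conditions on $H$ persist as well.

Note that $N\geq k$ and $N\geq(1+\delta/2)(k-1)$. After $N$ steps, $b\leq60N/\delta$ and
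\[
\lambda_{1}(X)\geq l+1/\epsilon=N-(k-1)(1+\delta/4)\geq N\delta/6.
\]
Dividing the weights by $60N/\delta$ gives the result.
\end{proof}

The second lemma converts a family of mean square estimates into one estimate in the spectral norm. Its proof is an exchange argument of the kind used in optimal design; see, e.g.,~\cite{MSTX}.

\begin{lemma}\label{lem:round}
Let $0<\delta\leq1$ and $\kappa>0$. Let $\mathcal{O}_{1},\ldots,\mathcal{O}_{n}\subset\R^{k}$ be nonempty closed sets such that
\[
\sum_{x}\min_{e\in\mathcal{O}_{x}}|Re|^{2}\leq\kappa\|R\|_{F}^{2}\quad\text{for every SPD matrix }R.
\]
Then there are a set $\mathcal{X}$ of at most $\delta k/2$ indices and vectors $e_{x}\in\mathcal{O}_{x}$ $(x\notin\mathcal{X})$ such that $\sum_{x\notin\mathcal{X}}e_{x}e_{x}^{T}\preceq(88\kappa/\delta)I$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $\kappa=\delta/88$. Among all choices for which $H:=\sum_{x\notin\mathcal{X}}e_{x}e_{x}^{T}\prec I$, minimize
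\[
\tr(I-H)^{-1}+|\mathcal{X}|/20.
\]
The choice $\mathcal{X}=\{1,\ldots,n\}$ is feasible and the sublevel sets are compact, so a minimizer exists. For this minimizer, put $R=(I-H)^{-1}\succeq I$.

Suppose that one summand $ee^{T}$ is replaced by $e'e'^{T}$, where $e$ or $e'$ may be zero. Let $b=|Re|^{2}$ and $a=|Re'|^{2}$, and assume that $a<\frac12$. The new matrix is the average of $H+2e'e'^{T}$ and $H-2ee^{T}$. By the Sherman--Morrison formula, the relation $R\preceq R^{2}$, and convexity, it is feasible and the trace increases by at most
\[
\frac{a}{1-2a}-\frac{b}{1+2b}.
\]

Let $a_{x}=\min_{e\in\mathcal{O}_{x}}|Re|^{2}$. Removing an index $x$ from $\mathcal{X}$ is not profitable, so $a_{x}\geq1/22$ for $x\in\mathcal{X}$. For $x\notin\mathcal{X}$, put $b_{x}=|Re_{x}|^{2}\geq a_{x}$. Adding $x$ to $\mathcal{X}$ is not profitable, so $b_{x}\leq1/18$. Exchanging $e_{x}$ is not profitable either, so $b_{x}\leq a_{x}(1+2b_{x})/(1-2a_{x})\leq2a_{x}$. Finally, $R^{2}=I+RH+R^{2}H$ gives $\tr R^{2}\leq k+2\sum b_{x}$. Therefore
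\[
\sum_{x}a_{x}\leq\kappa\Big(k+4\sum_{x}a_{x}\Big),
\]
which yields $\sum a_{x}\leq2\kappa k$ and $|\mathcal{X}|\leq44\kappa k=\delta k/2$.
\end{proof}

\section{Sharp estimates for sparse prolongation}\label{sec:main}

\subsection{The main results}

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1]$ there is a constant $C_{\delta}$ with the following properties. Assume {\rm(A1)}, and let $1\leq p\leq k$ be integers with $(1+\delta)k<n$.
\begin{itemize}
\item[(i)] For every positive diagonal matrix $D$, there is a classical prolongation $P$ with at most $(1+\delta)k$ columns and at most $p$ nonzeros in each row such that
\[
K_{D}(P)\leq C_{\delta}\,\frac{\log(2k)}{\log(2p)}\cdot\frac{1}{\lambda_{k+1}(D^{-1}A)}.
\]
\item[(ii)] For every smoother satisfying {\rm(A2)}, there is a prolongation of the same kind such that
\[
\|E_{\rm TL}\|_{A}\leq1-\frac{1}{2\varkappa C_{\delta}}\cdot\frac{\log(2p)}{\log(2k)}\,\mu_{k+1}.
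\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\geq2$ and $1\leq p\leq k$, and put $n=2^{\lceil72p\log k\rceil}$. There is a diagonally dominant SPD M-matrix $A$ of order $n$, with at most $Cn$ nonzeros and with diagonal part $D$, such that every real prolongation $P$ with at most $k^{2}$ columns and at most $pn$ nonzeros satisfies
\[
K_{D}(P)\geq\frac{1}{C}\cdot\frac{\log(2k)}{\log(2p)}\cdot\frac{1}{\lambda_{k+1}(D^{-1}A)}.
\]
If $S=I$ and {\rm(A2)} holds with $D_{\rm s}$ a multiple of $D$, then every such $P$ satisfies
\[
\|E_{\rm TL}\|_{A}\geq1-C\varkappa\,\frac{\log(2p)}{\log(2k)}\,\mu_{k+1}.
\]
\end{theorem}

We now fix the setting for the proof of Theorem~\ref{thm:upper}(i). Let $\mathbf{1}$ be the vector of ones and $\Delta=\diag(A^{-1}\mathbf{1})$, which has positive diagonal by (A1). Replacing $(A,D,P)$ by $(\Delta A\Delta,\Delta D\Delta,\Delta^{-1}P)$ changes neither $K_{D}(P)$ nor the eigenvalues, and the classical form is restored by scaling the columns. Hence we may assume that $A\mathbf{1}\geq0$. Write $D=\diag(d_{1},\ldots,d_{n})$.

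A \textit{field} $u$ assigns a vector $u_{x}$ in some Euclidean space to each index $x$. Matrices of order $n$ act on fields componentwise. We put
\begin{equation}\label{energy}
\|u\|^{2}:=\sum_{x}d_{x}|u_{x}|^{2},\qquad
\En(u):=\sum_{x<y}|a_{xy}|\,|u_{x}-u_{y}|^{2}+\sum_{x}(A\mathbf{1})_{x}|u_{x}|^{2}.
\end{equation}
For a scalar field, $\En(v)=v^{T}Av$. The inner product $\langle\cdot,\cdot\rangle$, adjoint $X^{*}$, operator norm $\|X\|$, and Hilbert--Schmidt norm $\|X\|_{\HS}$ all refer to the $D$-inner product. The last two are the spectral and Frobenius norms of $D^{1/2}XD^{-1/2}$, and this similarity commutes with $\abs(\cdot)$.

Let $L=D^{-1}A$ and $\lambda=\lambda_{k+1}(L)$. For $\tau>0$, the matrix $e^{-\tau L}$ is entrywise nonnegative, has row sums at most $1$, and is a self-adjoint contraction. Let $\U$ be the span of the first $k$ vectors of an orthogonal eigenbasis of $L$, and let $\Pi$ be the orthogonal projector onto $\U$. Then
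\begin{equation}\label{high}
\|(I-\Pi)u\|^{2}\leq\En(u)/\lambda.
\end{equation}
The spectral projectors of $L$ for eigenvalues at most $\Lambda$ and greater than $\Lambda$ are denoted by $\Pi_{\leq\Lambda}$ and $\Pi_{>\Lambda}$. Finally, $z$ is the $\R^{k}$-valued field whose components form an $A$-orthonormal basis of $\U$. For $R\in\R^{k\times k}$, the field $Rz$ with values $Rz_{x}$ has $\En(Rz)=\|R\|_{F}^{2}$.

\subsection{An averaging operator of small trace}

The heat operator $e^{-\tau L}$ with $\tau$ of order $\log(2k)/\lambda$ is small on $\U^{\perp}$, but its trace cannot be bounded in terms of $k$. The next lemma supplies an averaging operator without this defect. The radii and the greedy choice of centers in its proof follow Mettu and Plaxton~\cite{MP}.

\begin{lemma}\label{lem:average}
There is an absolute constant $C_{0}$ and a self-adjoint, entrywise nonnegative matrix $Q$ with spectrum in $[0,1]$ such that $Q\mathbf{1}=\mathbf{1}$, $\tr Q\leq65k$, and
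\[
\langle v,(I-Q)v\rangle\leq C_{0}\log(2k)\,\En(v)/\lambda\quad\forall\,v\in\R^{n}.
\]
\end{lemma}

\begin{proof}
Fix a field $u\neq0$, and put $\beta=13\log(4k)$ and $\theta=\beta\En(u)/(k\lambda)$. Let $r_{x}^{0}$ be the least $r>0$ such that
\[
r^{2}\sum_{y:\,|u_{y}-u_{x}|\leq r}d_{y}\geq\theta,
\]
and let $r_{x}=\min\{r_{x}^{0},|u_{x}|\}$. Inclusion of balls shows that $|r_{x}-r_{y}|\leq|u_{x}-u_{y}|$. We first bound $Z:=\sum_{x}d_{x}r_{x}^{2}$.

On the indices with $r_{x}>0$, define
\[
K_{xy}=\bigg(\frac{2r_{x}r_{y}}{r_{x}^{2}+r_{y}^{2}+|u_{x}-u_{y}|^{2}}\bigg)^{\beta}
=\bigg(1+\frac{(r_{x}-r_{y})^{2}+|u_{x}-u_{y}|^{2}}{2r_{x}r_{y}}\bigg)^{-\beta}.
\]
This matrix is positive semidefinite, because $a^{-\beta}=\Gamma(\beta)^{-1}\int_{0}^{\infty}s^{\beta-1}e^{-sa}\,ds$ and Gaussian kernels are positive semidefinite. Choose a field $\psi$ with $\psi_{x}^{T}\psi_{y}=r_{x}r_{y}K_{xy}$, and with $\psi_{x}=0$ if $r_{x}=0$. Then $|\psi_{x}|=r_{x}\leq|u_{x}|$. The inequality $1-(1+s)^{-\beta}\leq\beta s$ gives $|\psi_{x}-\psi_{y}|^{2}\leq(1+2\beta)|u_{x}-u_{y}|^{2}$. Hence $\En(\psi)\leq3\beta\En(u)$.

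Fix $x$ with $r_{x}>0$. The indices $y$ with $|u_{y}-u_{x}|\leq r_{x}/2$ have total weight less than $4\theta/r_{x}^{2}$ and satisfy $r_{y}\leq3r_{x}/2$. For the other indices, $2r_{x}r_{y}\leq12|u_{x}-u_{y}|^{2}$, so $K_{xy}\leq(12/13)^{\beta}\leq1/(4k)$. Thus
\[
\sum_{y}d_{y}r_{y}^{2}K_{xy}\leq9\theta+\frac{Z}{4k}.
\]
By the Schur test with the vector $(\sqrt{d_{y}}\,r_{y})$, the right-hand side bounds the spectral norm of the Gram matrix $(\sqrt{d_{x}d_{y}}\,\psi_{x}^{T}\psi_{y})$. Since $\Pi$ has rank $k$, we get $\|\Pi\psi\|^{2}\leq9k\theta+Z/4$. By~\eqref{high}, $\|(I-\Pi)\psi\|^{2}\leq3k\theta$. As $\|\psi\|^{2}=Z$, it follows that $Z\leq16k\theta$.

Visit the indices in order of increasing $r_{x}$. Declare $x$ a center if $u_{x}$ is at distance greater than $4r_{x}$ from $0$ and from the values of $u$ at all earlier centers. Each center $c$ has $r_{c}=r_{c}^{0}$, and the sets $\{x:|u_{x}-u_{c}|\leq r_{c}\}$ are disjoint. On such a set, $r_{x}\geq r_{c}/2$. Otherwise $x$ would have been visited before $c$, and $u_{c}$ would lie within $4r_{x}+r_{c}<3r_{c}$ of $0$ or of an earlier center. Each set therefore contributes at least $\theta/4$ to $Z$, and there are at most $64k$ centers.

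Group the indices according to the nearest center, counting $0$ as one more center. If $Q_{\mathcal{P}}$ denotes the orthogonal projector onto the vectors that are constant on the parts of the resulting partition $\mathcal{P}$, then
\[
\langle u,(I-Q_{\mathcal{P}})u\rangle\leq16Z\leq256\beta\En(u)/\lambda.
\]
Every nonzero $B\succeq0$ of order $n$ is the Gram matrix of a field. Hence, for every $B\succeq0$ with $\tr(BA)=1$, some partition with at most $65k$ parts satisfies $\tr(BD(I-Q_{\mathcal{P}}))\leq256\beta/\lambda$. By the minimax theorem, one convex combination $Q$ of these finitely many projectors satisfies this inequality for all such $B$. It has all the stated properties.
\end{proof}

\subsection{Low-pass operators with controlled absolute values}

The projector $\Pi$ has rank $k$, but the general bound for $\|\abs(\Pi)\|$ is only $\sqrt{k}$. The heat operator has $\|\abs(e^{-\tau L})\|\leq1$, but it has full rank. To combine the advantages of both, we first approximate a nonnegative matrix by one whose Frobenius norm is bounded independently of $n$.

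\begin{lemma}\label{lem:dense}
Let $0<\varepsilon<1$, and let $J\geq2$ be even. Let $W$ be an entrywise nonnegative matrix with $\|W\|_{2}\leq1$. Suppose that $\|W-W^{0}\|_{2}\leq\frac13(\varepsilon/2)^{J}$ for some $W^{0}$ with $\|W^{0}\|_{F}\leq\sqrt{k}$. Then there is a matrix $M$ such that
\[
\|M-W\|_{2}\leq\varepsilon,\qquad\|\abs(M)\|_{2}\leq\chi,\qquad\|M\|_{F}\leq\chi(2/\varepsilon)^{J}\sqrt{k},
\]
where $\chi=32\varepsilon^{-3}(3\sqrt{k})^{1/J}$.
\end{lemma}

\begin{proof}
The last two inequalities define a compact convex set $\mathcal{K}$ containing $0$. The nuclear norm is dual to the spectral norm. By separation, it therefore suffices to prove the following: if $X$ has nuclear norm at most $1$ and $\tr(W^{T}X)>\varepsilon$, then $\tr(M^{T}X)\geq1$ for some $M\in\mathcal{K}$.

By the singular value decomposition, $X_{xy}=a_{x}b_{y}c_{xy}$, where $a$ and $b$ are nonnegative vectors with $|a|,|b|\leq1$, and $c_{xy}=\xi_{x}^{T}\eta_{y}$ for unit vectors $\xi_{x},\eta_{y}$. Put
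\[
\gamma=(\varepsilon/2)(3\sqrt{k})^{-1/J}\quad\text{and}\quad\Omega=\{(x,y):|c_{xy}|\geq\gamma\}.
\]
Choose a nonnegative array $f$, supported on $\Omega$, with the largest total sum subject to
\[
\sum_{y}f_{xy}\leq a_{x}^{2},\qquad\sum_{x}f_{xy}\leq b_{y}^{2},\qquad f_{xy}\leq(2/\varepsilon)^{J}a_{x}b_{y}|W^{0}_{xy}|.
\]

We claim that $\sum f_{xy}\geq\varepsilon^{2}/16$. Suppose not. Obtain $a'$ and $b'$ from $a$ and $b$ by setting to zero the entries whose row or column constraint is tight. Then $|a-a'|$ and $|b-b'|$ are less than $\varepsilon/4$. Since $W$ is a nonnegative contraction,
\[
\sum W_{xy}a'_{x}b'_{y}c_{xy}>\varepsilon/2\quad\text{and}\quad\sum W_{xy}a'_{x}b'_{y}\leq1.
\]
H\"older's inequality now gives $\sum W_{xy}a'_{x}b'_{y}c_{xy}^{J}>(\varepsilon/2)^{J}$. The number $c_{xy}^{J}$ is the inner product of the unit vectors $\xi_{x}^{\otimes J}$ and $\eta_{y}^{\otimes J}$, so the matrix $(a'_{x}b'_{y}c_{xy}^{J})$ has nuclear norm at most $1$. Consequently,
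\begin{equation}\label{moment}
\sum W^{0}_{xy}a'_{x}b'_{y}c_{xy}^{J}>\tfrac23(\varepsilon/2)^{J}.
\end{equation}
The pairs outside $\Omega$ contribute at most $\gamma^{J}\sqrt{k}=\frac13(\varepsilon/2)^{J}$. If $(x,y)\in\Omega$ and $a'_{x}b'_{y}>0$, then the third constraint on $f_{xy}$ is tight, by maximality. Thus the pairs in $\Omega$ contribute at most $(\varepsilon/2)^{J}\varepsilon^{2}/16$. This contradicts~\eqref{moment} and proves the claim.

Define $M_{xy}=\chi\sgn(c_{xy})f_{xy}/(a_{x}b_{y})$, with $M_{xy}=0$ if $a_{x}b_{y}=0$. The first two constraints and the Schur test give $\|\abs(M)\|_{2}\leq\chi$. The third gives the bound on $\|M\|_{F}$. Finally, $\tr(M^{T}X)\geq\chi\gamma\varepsilon^{2}/16=1$.
\end{proof}

The following operators play the role of de la Vall\'ee Poussin means.

\begin{lemma}\label{lem:lowpass}
For every $\varepsilon\in(0,\frac12]$ there is a constant $C(\varepsilon)>1$ with the following property. If $0<\Lambda\leq\lambda/C(\varepsilon)$, then there is a matrix $G=\Pi G\Pi$ with $\|G\|\leq1$ such that
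\begin{align}
\|(I-G^{*}G)\Pi_{\leq\Lambda}\|&\leq14\varepsilon,\label{G1}\\
\|G\Pi_{>\Lambda'}\|&\leq2e^{-\varepsilon\Lambda'/\Lambda}\quad\forall\,\Lambda'>0,\label{G2}\\
\|\abs(G)\|&\leq C(\varepsilon)(2k)^{C(\varepsilon)\Lambda/\lambda}.\label{G3}
\end{align}
\end{lemma}

\begin{proof}
Let $\tau=\varepsilon/\Lambda$ and $W=e^{-\tau L}$. Let $J$ be the largest even integer with $e^{-\tau\lambda}\leq(\varepsilon/8)^{J}$. If $C(\varepsilon)$ is large enough, then $J\geq2$, and hence
\begin{equation}\label{J}
J\geq\frac{\varepsilon\lambda}{2\Lambda\log(8/\varepsilon)}.
\end{equation}
Apply Lemma~\ref{lem:dense} to $W$ and $W^{0}=W\Pi$, after the similarity by $D^{1/2}$. We obtain $M$ with $\|M-W\|\leq\varepsilon$, $\|\abs(M)\|\leq\chi$, and $\|M\|_{\HS}\leq\chi(2/\varepsilon)^{J}\sqrt{k}$.

Put $q=1+\lceil(\log k)/J\rceil$ and $F=\varphi(W)$, where
\[
\varphi(s)=\sum_{i=q}^{2q}\binom{2q}{i}s^{i}(1-s)^{2q-i}.
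\]
For $s\in[0,1]$, this is a binomial tail probability. Markov's inequality and a union bound give
\[
0\leq\varphi(s)\leq\min\{1,2s,(4s)^{q}\}\quad\text{and}\quad1-\varphi(s)\leq2(1-s).
\]
The absolute values of the coefficients of $\varphi$ sum to at most $9^{q}$. Since $W$ is a nonnegative contraction, $\|\abs(F)\|\leq9^{q}$. Moreover,
\[
\|F(I-\Pi)\|\leq(4e^{-\tau\lambda})^{q}\leq(\varepsilon/2)^{Jq}\leq(\varepsilon/2)^{J}/k,
\]
so $\|FMF-\Pi FMF\Pi\|_{\HS}\leq2\chi$.

Define $G=(1+\varepsilon)^{-1}\Pi FMF\Pi$. Then $\|G\|\leq1$. Taking absolute values preserves the Hilbert--Schmidt norm, so $\|\abs(G)\|\leq(81^{q}+2)\chi$. Together with~\eqref{J}, this gives~\eqref{G3}. The bound $\varphi(s)\leq2s$ gives~\eqref{G2}. Finally, $\|G-\Pi FWF\|\leq2\varepsilon$, and hence $\|G^{*}G-\Pi F^{4}W^{2}\|\leq4\varepsilon$. On the range of $\Pi_{\leq\Lambda}$, which lies in $\U$, the eigenvalues of $W$ and $F$ are at least $1-\varepsilon$ and $1-2\varepsilon$, respectively. This proves~\eqref{G1}.
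\end{proof}

\subsection{The coarse points}

We fix the parameters in the following order. Let $\alpha=\delta^{2}/360$. Choose $\rho\geq2$ so large that, with $\varepsilon=\rho^{-3/2}$ and $\nu=\lceil\rho^{3}\rceil$,
\begin{equation}\label{rho}
\rho\Big(15\varepsilon+2\nu\sum_{i\geq1}\rho^{i}e^{-\varepsilon\rho^{2i}}\Big)\leq\frac{\sqrt{\alpha}}{2}.
\end{equation}
This is possible because $\varepsilon\rho^{2i}\geq\rho^{i/2}$. Next, let $t=C_{1}\log(2k)/\lambda$, where $C_{1}\geq\max\{C_{0},1\}$ depends only on $\delta$ and is so large that
\begin{equation}\label{eta}
\eta^{2}:=66k\,e^{-2t\lambda}\leq\frac{\alpha}{16k}.
\end{equation}
Until the end of the proof of Theorem~\ref{thm:upper}, $C$ denotes constants depending only on $\delta$.

Put $\Lambda_{j}=\rho^{2j}/t$, and call $j\geq0$ \textit{admissible} if $\Lambda_{j}\leq\lambda/C(\varepsilon)$. For each admissible $j$, let $G_{j}$ be given by Lemma~\ref{lem:lowpass} with $\Lambda=\Lambda_{j}$. Then
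\[
\|\abs(G_{j})\|\leq b_{j}:=C(\varepsilon)e^{C(\varepsilon)\rho^{2j}}\quad\text{and}\quad\|\abs(G_{j})\|_{\HS}^{2}=\|G_{j}\|_{\HS}^{2}\leq k.
\]

From now on, $W=e^{-tL}$ and $V=WQW$, with $Q$ from Lemma~\ref{lem:average}. The matrix $V$ is nonnegative and self-adjoint, its spectrum lies in $[0,1]$, and its row sums are at most $1$. Also,
\begin{equation}\label{V}
\|(I-V)v\|^{2}\leq\langle v,(I-V)v\rangle=\langle v,(I-W^{2})v\rangle+\langle Wv,(I-Q)Wv\rangle\leq3t\En(v).
\end{equation}
We introduce an extra index $0$, at which every field vanishes, and set $V_{y0}=1-\sum_{x\geq1}V_{yx}$. Define
\begin{align*}
\Gamma_{y}&=\sum_{x\geq0}V_{yx}(z_{x}-z_{y})(z_{x}-z_{y})^{T},\\
\omega_{y}&=\max_{v\in\R^{n},\,\|v\|\leq1}\big|((I-\Pi)Vv)_{y}\big|^{2}+t^{-1}\big|((I-\Pi)Vz)_{y}\big|^{2}.
\end{align*}
We have
\begin{equation}\label{population}
\sum_{y}d_{y}\Gamma_{y}\preceq6tI_{k}\quad\text{and}\quad\sum_{y}d_{y}\omega_{y}\leq\eta^{2}.
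\end{equation}
The first bound follows from~\eqref{V}, since $\sum_{y}d_{y}\sum_{x\geq0}V_{yx}(v_{x}-v_{y})^{2}\leq2\langle v,(I-V)v\rangle$. For the second, note that $\|(I-\Pi)V\|_{\HS}^{2}\leq65ke^{-2t\lambda}$, and that $(I-\Pi)Vz=(I-\Pi)W(Q-I)Wz$ has squared norm at most $tke^{-2t\lambda}$.

One set of coarse points can be made to serve all of these operators at once.

\begin{lemma}\label{lem:points}
There is a nonnegative matrix $\Sigma=\diag(\sigma_{1},\ldots,\sigma_{n})$, whose support $Y=\{y:\sigma_{y}>0\}$ has at most $(1+\delta/2)k$ elements, such that, with $\|u\|_{\sigma}:=\|\Sigma^{1/2}u\|$,
\begin{gather}
\alpha\|v\|^{2}\leq\|v\|_{\sigma}^{2}\leq\|v\|^{2}\quad\forall\,v\in\U,\label{frame}\\
\sum_{y}\sigma_{y}d_{y}\Gamma_{y}\preceq6tI_{k},\qquad\sum_{y}\sigma_{y}d_{y}\omega_{y}\leq\eta^{2},\label{sample}\\
\|\abs(G_{j})\Sigma^{1/2}\|\leq2^{j/2}b_{j}\quad\text{for all admissible }j.\label{sampleG}
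\end{gather}
\end{lemma}

\begin{proof}
Let $v_{y}\in\R^{k}$ be $\sqrt{d_{y}}$ times the vector of $y$th entries of a $D$-orthonormal basis of $\U$. Let $g_{jy}$ be the $y$th column of $D^{1/2}\abs(G_{j})D^{-1/2}$. Let $B_{y}$ be block diagonal with blocks
\[
v_{y}v_{y}^{T},\qquad\frac{d_{y}\Gamma_{y}}{6t},\qquad\frac{d_{y}\omega_{y}}{\eta^{2}},\qquad\frac{g_{jy}g_{jy}^{T}}{2^{j}b_{j}^{2}}\quad(j\text{ admissible}).
\]
Then $\sum_{y}B_{y}\preceq I$, and its trace is at most $k+k+1+2k\leq5k$. Apply Lemma~\ref{lem:select}.
\end{proof}

\subsection{Reconstruction from the coarse points}

We next reconstruct a smooth field from its values on $Y$. The basic iteration is familiar from irregular sampling of band-limited functions~\cite{FG}. Here the cut-off frequency grows geometrically during the iteration. As a result, the logarithms of the bounds on the absolute weights form a geometric series.

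\begin{lemma}\label{lem:recon}
Let $\ell\geq0$, and suppose that $0,\ldots,\ell-1$ are admissible. There is a matrix $T$, whose columns outside $Y$ vanish, such that
\begin{equation}\label{absT}
\|\abs(T)v\|\leq e^{C_{2}\rho^{2\ell}}\|v\|_{\sigma}\quad\forall\,v\in\R^{n},
\end{equation}
where $C_{2}>0$ depends only on $\delta$, and such that every field $g$ with components in $\U$ satisfies
\begin{equation}\label{errT}
\|(I-T)g\|\leq C\rho^{-\ell}\big(\|g\|+\sqrt{t\En(g)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $E_{j}=(I-G_{j}^{*}G_{j}\Sigma)^{\nu}$ and $T=I-E_{\ell-1}\cdots E_{0}$. Expanding the product writes $T$ as a signed sum of nonempty products of factors $G_{j}^{*}G_{j}\Sigma$. In particular, its columns outside $Y$ vanish. Replace each factor by $\abs(G_{j})^{*}\abs(G_{j})\Sigma^{1/2}\Sigma^{1/2}$, and use~\eqref{sampleG} and its adjoint. This gives
\[
\|\abs(T)v\|\leq\prod_{j<\ell}\big(1+2^{j}b_{j}^{2}\big)^{\nu}\,\|v\|_{\sigma},
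\]
which proves~\eqref{absT}.

Let $K_{j}=\Sigma^{1/2}G_{j}^{*}$. By~\eqref{frame}, $\|K_{j}\|\leq1$. Moreover,
\[
\Sigma^{1/2}(I-G_{j}^{*}G_{j}\Sigma)=(I-K_{j}K_{j}^{*})\Sigma^{1/2}.
\]
Hence $I-G_{j}^{*}G_{j}\Sigma$ does not increase $\|\cdot\|_{\sigma}$, and
\[
\|\Sigma^{1/2}E_{j}G_{j}^{*}\|\leq\max_{0\leq s\leq1}s(1-s^{2})^{\nu}\leq\nu^{-1/2}\leq\varepsilon.
\]
Let $e$ be a field with components in $\U$. Then $E_{j}e$ also has components in $\U$. Splitting $e=(I-G_{j}^{*}G_{j})e+G_{j}^{*}G_{j}e$ and using~\eqref{frame} and~\eqref{G1}, we obtain
\begin{equation}\label{step1}
\sqrt{\alpha}\,\|E_{j}e\|\leq\|(I-G_{j}^{*}G_{j})e\|+\varepsilon\|e\|\leq\|\Pi_{>\Lambda_{j}}e\|+15\varepsilon\|e\|.
\end{equation}
In addition, $e-E_{j}e=G_{j}^{*}K_{j}^{*}\sum_{i<\nu}(I-K_{j}K_{j}^{*})^{i}\Sigma^{1/2}e$, so~\eqref{G2} gives
\begin{equation}\label{step2}
\|\Pi_{>\Lambda'}(e-E_{j}e)\|\leq2\nu\exp(-\varepsilon\Lambda'/\Lambda_{j})\|e\|.
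\end{equation}

Let $g^{(0)}=g$, $g^{(j+1)}=E_{j}g^{(j)}$, and $\Theta=\|g\|+2\rho\sqrt{t\En(g)/\alpha}$. We show by induction that $\|g^{(j)}\|\leq\rho^{-j}\Theta$. The case $j=0$ is clear. Write $g^{(j)}=g-\sum_{i<j}(g^{(i)}-g^{(i+1)})$, and note that $\|\Pi_{>\Lambda_{j}}g\|\leq\rho^{-j}\sqrt{t\En(g)}$. By~\eqref{step1}, \eqref{step2}, and the induction hypothesis,
\[
\sqrt{\alpha}\,\|g^{(j+1)}\|\leq\rho^{-j}\sqrt{t\En(g)}+\rho^{-j}\Theta\Big(15\varepsilon+2\nu\sum_{i\geq1}\rho^{i}e^{-\varepsilon\rho^{2i}}\Big).
\]
By~\eqref{rho}, the right-hand side is at most $\sqrt{\alpha}\,\rho^{-j-1}\Theta$. Since $g^{(\ell)}=(I-T)g$, the estimate~\eqref{errT} follows.
\end{proof}

\subsection{Proof of the upper bound}

The next lemma verifies the hypothesis of Lemma~\ref{lem:round}. The passage from bounded absolute weights to few weights is Maurey's empirical method~\cite{Pisier}.

\begin{lemma}\label{lem:trace}
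Let $1\leq p\leq k$, $R\in\R^{k\times k}$, and $u=Rz$. Let $\mathcal{S}_{p}$ be the set of linear combinations of at most $p$ of the vectors $u_{y}$, $y\in Y$. Then
\[
\sum_{x}d_{x}\dist(u_{x},\mathcal{S}_{p})^{2}\leq\frac{Ct}{\log(2p)}\,\En(u).
\]
\end{lemma}

\begin{proof}
By homogeneity, we may assume that $t\En(u)=t\|R\|_{F}^{2}=1$. Put
\[
\gamma_{y}=\sum_{x\geq0}V_{yx}|u_{x}-u_{y}|\leq\big(\tr(R\Gamma_{y}R^{T})\big)^{1/2}.
\]
By~\eqref{population} and~\eqref{sample}, both $\|\gamma\|$ and $\|\gamma\|_{\sigma}$ are at most $\sqrt6$.

(i) \textit{One nonzero per row.} Let $\hat{u}_{x}$ be a point of $\{u_{y}:y\in Y\cup\{0\}\}$ nearest to $u_{x}$, and let $f_{x}=|u_{x}-\hat{u}_{x}|$. The scalar $f_{x}$ is a $1$-Lipschitz function of $u_{x}$ that vanishes at the origin, so $\En(f)\leq\En(u)$ by~\eqref{energy}. For $y\in Y$, we have $f_{x}\leq|u_{x}-u_{y}|$, and hence $0\leq(Vf)_{y}\leq\gamma_{y}$. The vector $(I-\Pi)Vf$ is bounded by $\eta\|f\|$ in both $\|\cdot\|$ and $\|\cdot\|_{\sigma}$. Using~\eqref{V} and~\eqref{frame}, we find
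\begin{align*}
\|f\|&\leq\|(I-V)f\|+\|(I-\Pi)Vf\|+\alpha^{-1/2}\|\Pi Vf\|_{\sigma}\\
&\leq\sqrt3+\eta\|f\|+\alpha^{-1/2}\big(\sqrt6+\eta\|f\|\big).
\end{align*}
Since $\eta\leq\sqrt{\alpha}/4$, this gives $\|f\|\leq C$.

Put $c=\min\{1/C(\varepsilon),1/(4C_{2})\}<1$. If $c\log p<1$, then $\log(2p)\leq C$ and the lemma is proved. Assume from now on that $c\log p\geq1$, so that $p\geq3$. Let $\ell\geq0$ be the largest integer with $\rho^{2\ell}\leq c\log p$. Then $\Lambda_{\ell}\leq c\lambda$, so Lemma~\ref{lem:recon} applies, with
\begin{equation}\label{ell}
e^{C_{2}\rho^{2\ell}}\leq p^{1/4}\quad\text{and}\quad\rho^{-2\ell}\leq C/\log(2p).
\end{equation}

(ii) \textit{A dense correction.} Define
\[
h=u-V\hat{u},\qquad g=\Pi h,\qquad\xi=g-h=(I-\Pi)V\hat{u},\qquad w=V\hat{u}-\hat{u}+Th.
\]
Then
\begin{equation}\label{split}
u-\hat{u}-w=(I-T)g-(I-T)\xi.
\end{equation}
We have $V\hat{u}=W^{2}u+Wh'$, where $h'=(Q-I)Wu+QW(\hat{u}-u)$ satisfies $\|h'\|\leq1+\|f\|\leq C$. Hence $g=(I-W^{2})u-\Pi Wh'$. The spectral estimates
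\[
\|(I-W^{2})u\|^{2}\leq2t\En(u),\quad\En((I-W^{2})u)\leq\En(u),\quad t\En(\Pi Wh')\leq\|h'\|^{2}
\]
show that $\|g\|+\sqrt{t\En(g)}\leq C$. Writing $\hat{u}=(\hat{u}-u)+Rz$, we also get $|\xi_{y}|\leq\sqrt{\omega_{y}}\,(\|f\|+1)$. Thus $\|\xi\|$ and $\|\xi\|_{\sigma}$ are at most $C\eta\leq Cp^{-1/2}$, by~\eqref{eta} and $p\leq k$. Lemma~\ref{lem:recon}, \eqref{ell}, and~\eqref{split} now yield
\begin{equation}\label{denseerr}
\|u-\hat{u}-w\|\leq C\rho^{-\ell}+Cp^{-1/4}\leq C/\sqrt{\log(2p)}.
\end{equation}

(iii) \textit{Sparsifying the correction.} Call a real multiple of a difference $u_{y}-u_{y'}$, with $y,y'\in Y\cup\{0\}$, an \textit{atom}. For a vector $a$ in the span of the atoms, let $|a|_{Y}$ be the minimum of $\sum|a_{i}|$ over all representations $a=\sum a_{i}$ by atoms. This is a norm on that span.

For $y\in Y$, we have $h_{y}=\sum_{x\geq0}V_{yx}(u_{y}-\hat{u}_{x})$ and $|u_{y}-\hat{u}_{x}|\leq2|u_{y}-u_{x}|$. Therefore $|h_{y}|_{Y}\leq2\gamma_{y}$. For every $x$, we have $(V\hat{u}-\hat{u})_{x}=\sum_{x'\geq0}V_{xx'}(\hat{u}_{x'}-\hat{u}_{x})$. Consequently,
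\[
|w_{x}|_{Y}\leq f_{x}+\gamma_{x}+(Vf)_{x}+2(\abs(T)\gamma)_{x}.
\]
By~\eqref{absT} and~\eqref{ell}, it follows that $\sum_{x}d_{x}|w_{x}|_{Y}^{2}\leq Cp^{1/2}$.

Let $p'=\lfloor(p-1)/2\rfloor\geq p/4$. If $w_{x}\neq0$, take an optimal representation $w_{x}=\sum a_{i}$ by nonzero atoms. The random atom that equals $|w_{x}|_{Y}\,a_{i}/|a_{i}|$ with probability $|a_{i}|/|w_{x}|_{Y}$ has mean $w_{x}$ and length $|w_{x}|_{Y}$. Averaging $p'$ independent copies shows that some sum $w'_{x}$ of $p'$ atoms satisfies $|w_{x}-w'_{x}|^{2}\leq|w_{x}|_{Y}^{2}/p'$. If $w_{x}=0$, take $w'_{x}=0$. Then $\|w-w'\|\leq Cp^{-1/4}$, and $\hat{u}_{x}+w'_{x}\in\mathcal{S}_{p}$ because $2p'+1\leq p$. Together with~\eqref{denseerr}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Let $\mathcal{O}_{x}$ consist of all vectors $\sqrt{d_{x}}\,(z_{x}-\sum_{y\in Y}\pi_{xy}z_{y})$ in which at most $p$ of the coefficients $\pi_{xy}$ are nonzero. This is a finite union of affine subspaces. By Lemma~\ref{lem:trace}, the hypothesis of Lemma~\ref{lem:round} holds with $\kappa=Ct/\log(2p)$. Let $\mathcal{X}$ and $e_{x}$ be given by that lemma.

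Take $\mathcal{C}=Y\cup\mathcal{X}$ as the set of coarse points, so that $|\mathcal{C}|\leq(1+\delta)k$. Let the rows of $P$ indexed by $\mathcal{C}$ form the identity matrix. For $x\notin\mathcal{C}$, let row $x$ consist of the coefficients $\pi_{xy}$ of $e_{x}$. Every $v\in\U$ has the form $v_{x}=z_{x}^{T}a$ with $|a|=\|v\|_{A}$, and its restriction $v_{\mathcal{C}}$ satisfies
\[
\|v-Pv_{\mathcal{C}}\|^{2}=\sum_{x\notin\mathcal{C}}(e_{x}^{T}a)^{2}\leq\frac{88\kappa}{\delta}\|v\|_{A}^{2}.
\]
For general $v$, the splitting $v=\Pi v+(I-\Pi)v$ is $A$-orthogonal. By~\eqref{high} and the Cauchy--Schwarz inequality,
\[
K_{D}(P)\leq\frac{88\kappa}{\delta}+\frac1\lambda\leq C_{\delta}\frac{\log(2k)}{\log(2p)}\cdot\frac1\lambda.
\]

(ii) If $\mu_{k+1}=0$, the assertion follows from~\eqref{gap}. Otherwise, put
\[
\vartheta=\frac{\mu_{k+1}\log(2p)}{C_{\delta}\log(2k)}\quad\text{and}\quad D^{-1}=SD_{\rm s}^{-1}S^{T}+\frac{\vartheta}{2\|A\|_{2}}I.
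\]
The matrix $D$ is positive diagonal, and $D^{-1}\succeq S\Mt^{-1}S^{T}$ implies $\lambda_{k+1}(D^{-1}A)\geq\mu_{k+1}$. Take $P$ from (i). If $P^{T}w=0$, then~\eqref{KD} gives
\[
\vartheta\,w^{T}A^{-1}w\leq w^{T}D^{-1}w\leq\varkappa\,w^{T}S\Mt^{-1}S^{T}w+\frac{\vartheta}{2}\,w^{T}A^{-1}w.
\]
By~\eqref{gap}, the gap is at least $\vartheta/(2\varkappa)$.
\end{proof}

\subsection{Proof of the lower bound}

The example is a hypercube of dimension about $p\log k$. With $k$ eigenvectors one can represent all polynomials of degree up to about $\log k/\log(2p)$ on it. A sparse prolongation cannot even approximate the linear ones.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lceil72p\log k\rceil$. First take $A=L_{0}+I$, where $L_{0}$ is the graph Laplacian of the cube $\{-1,1\}^{m}$. Then $D=(m+1)I$, and $A$ has the eigenvalues $2j+1$ with multiplicities $\binom{m}{j}$. The $m$ coordinate functions are eigenvectors for the eigenvalue $3$.

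Apply~\eqref{KD} to each coordinate function and sum. We obtain vectors $c_{1},\ldots,c_{n_{\rm c}}\in\R^{m}$ such that
\begin{equation}\label{cube}
(m+1)\sum_{x\in\{-1,1\}^{m}}\Big|x-\sum_{i}P_{xi}c_{i}\Big|^{2}\leq3mnK_{D}(P).
\end{equation}
At least $n/2$ rows of $P$ have at most $2p$ nonzeros. For each such row, $\sum_{i}P_{xi}c_{i}$ lies in one of at most $(k^{2}+1)^{2p}$ subspaces, each of dimension at most $2p$.

Let $H$ be the orthogonal projector onto one of these subspaces. Let $x$ be uniform on the cube, and let $g$ be an independent standard Gaussian vector in the subspace. Since $\cosh s\leq e^{s^{2}/2}$,
\[
\mathbb{E}\,e^{|Hx|^{2}/4}=\mathbb{E}\,e^{g^{T}x/\sqrt2}\leq\mathbb{E}\,e^{|g|^{2}/4}\leq2^{p}.
\]
Hence the fraction of vertices with $|Hx|^{2}\geq m/2$ for at least one of the subspaces is at most
\[
(k^{2}+1)^{2p}\,2^{p}e^{-m/8}\leq k^{6p}k^{p}k^{-9p}\leq\tfrac14.
\]
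At least $n/4$ terms of the sum in~\eqref{cube} are therefore at least $m/2$. This gives $K_{D}(P)\geq(m+1)/24$.

Let $J\geq1$ be the least integer with $\sum_{j\leq J}\binom{m}{j}>k$. Then $\lambda_{k+1}(D^{-1}A)=(2J+1)/(m+1)$ and $k<(em/J)^{J}$. Since $m\leq74p\log k$, the number $s=(\log k)/J$ satisfies
\[
s<\log(202ps)\leq\log(202p)+s/2.
\]
Thus $s<16\log(2p)$, and
\[
K_{D}(P)\,\lambda_{k+1}(D^{-1}A)\geq\frac{J}{12}\geq\frac{\log(2k)}{384\log(2p)}.
\]

By~\cite[Theorem~1.1]{BSS}, there is a weighted graph Laplacian $L_{1}$ with $O(n)$ nonzeros such that $L_{0}\preceq L_{1}\preceq2L_{0}$. Replace $A$ by $L_{1}+I$. Both $A$ and its diagonal part then change by a factor between $1$ and $2$ in the semidefinite order, so the last product decreases by at most a factor $4$. This proves the first assertion.

Finally, let $S=I$ and $D_{\rm s}=aD$. By~\eqref{gap} and~\eqref{KD}, the gap is at most $1/(aK_{D}(P))$, while $\mu_{k+1}\geq\lambda_{k+1}(D^{-1}A)/(a\varkappa)$. The second assertion follows.
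\end{proof}

\subsection{Further discussions}

\subsubsection{The additional columns}

Theorem~\ref{thm:upper} is false for $\delta=0$. Take $n=2k+1$ vertices $o,x_{1},\ldots,x_{k},y_{1},\ldots,y_{k}$, with edges $ox_{i}$ of weight $1/k$ and edges $x_{i}y_{i}$ of weight $1$. Let $A$ be the graph Laplacian plus $(kn)^{-1}I$, and let $D\succeq I$ be its diagonal part. On vectors vanishing at all $x_{i}$, the quadratic forms of $A$ and $D$ coincide, so $\lambda_{k+1}(D^{-1}A)\geq1$.

Suppose that $P$ has $k$ columns and at most one nonzero per row. Among the rows $o,x_{1},\ldots,x_{k}$, one is zero or two are parallel. Hence $P^{T}w=0$ for a unit vector $w$ supported on at most two of these vertices. Choose $v$ with entries in $[-1,1]$ that agrees with $w$ on its support, is constant on each pair $\{x_{i},y_{i}\}$, and equals $v_{o}$ on all but at most two pairs. Then $w^{T}v=1$ and $\|v\|_{A}^{2}\leq9/k$, which gives $K_{D}(P)\geq k/9$.

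\subsubsection{Other matrices}

Suppose that $A$ is SPD and $A'\preceq A\preceq\varkappa'A'$ for an SPD M-matrix $A'$. Applying Theorem~\ref{thm:upper}(i) to $A'$ gives the same statement for $A$, with $C_{\delta}$ replaced by $\varkappa'C_{\delta}$. Part (ii) then follows as before.

\subsubsection{Cost and scope}

The Galerkin matrix $P^{T}AP$ has at most $p^{2}$ times as many nonzeros as $A$. However, Theorem~\ref{thm:upper} is an existence result. Its proof uses the eigenvectors, and the constant $C_{\delta}$ is large. The interpolation weights may have either sign, and the interpolation points of a row need not be close to it in the graph of $A$. We claim neither a fast setup algorithm nor a multilevel estimate. The matrices in Theorem~\ref{thm:lower} have order $k^{\Theta(p)}$, so that theorem does not exclude better bounds under an additional restriction on $n$.

\section{Conclusions}\label{sec:con}

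The optimal prolongation theory gives the largest two-level convergence gap attainable with $k$ coarse unknowns. For SPD M-matrices and pointwise smoothers, we have determined how much of this gap can be guaranteed by a prolongation with $(1+\delta)k$ columns and $p\leq k$ nonzeros per row. For fixed $\delta>0$, the worst-case fraction is of order $\log(2p)/\log(2k)$, and prolongations of the classical coarse/fine form attain it. It remains open whether such prolongations can be found in nearly linear time.

\end{document}
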